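# THE ATTAINABLE BIAS AND VARIANCE OF LOCATION ESTIMATORS WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

For any weakly compact class of error distributions, we determine which continuous bounds on asymptotic bias and variance can be met uniformly by an estimator of location. The criterion is an inequality for the Hellinger lengths of paths in the model. As a first application, Huber's minimax variance for the contaminated normal model with known scale remains attainable under arbitrary asymmetric contamination of size $\varepsilon\le 1/4$, with smaller maximum bias than Huber's estimator. For $\varepsilon$ near $1/2$ this variance is unattainable. As a second application, the efficiency of Beran's minimum Hellinger distance functional is the best that can be guaranteed over compact classes of densities with a given bound on their asymmetry.

*AMS subject classifications.* Primary 62G35; secondary 62G05, 62G20.

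*Key words and phrases.* Hellinger distance, asymmetric contamination, minimax variance, adaptive location estimator, information inequality.

## 1. Introduction

Suppose that $X_i=\theta+e_i$ for $1\le i\le n$, where the errors are independent with common distribution $G$. All that is known about $G$ is that it lies in a class $K$, whose members need not be symmetric. An estimator $\hat\theta_n$ will then concentrate around a point $m_n$ which may differ from $\theta$. Given functions $B$ and $v$, we ask whether some estimator has both of the following properties, uniformly over $K$.

(1) The asymptotic bias $|m_n-\theta|$ is at most $B(G)$.

(2) The asymptotic variance of $n^{1/2}(\hat\theta_n-m_n)$ is at most $v(G)$.

Property (2) matters even when the bias does not vanish. If two samples have the same error distribution, the biases cancel from the difference of their location estimates. Bickel and Lehmann (1975) proposed comparing location functionals by the accuracy with which they can be estimated.

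The two classical solutions rely on symmetry. Huber (1964) found the smallest constant $v$ for the normal distribution under symmetric contamination. Following Stein (1956), Stone (1975) and Beran (1978) reached the reciprocal of the Fisher information at each symmetric density. The finite-sample adaptive results of Gupta, Lee and Price (2023), Compton and Valiant (2025) and Wang and Gao (2026) also assume symmetry.

Beran (1978) stressed that such efficiency results give no protection against asymmetry. He derived the limiting variance of his estimator at asymmetric densities and proved a minimax bias property for infinitesimal Hellinger perturbations. He gave no lower bound against which that variance could be judged. For gross errors, asymmetry has been handled by letting the contamination shrink with $n$ (Jaeckel (1971), Rieder (1994)), by confining it to the tails (Collins (1976)), or by optimizing among M-estimators (Fraiman, Yohai and Zamar (2001)). We know of no earlier determination of the minimax variance over all estimators under fixed, unrestricted contamination.

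This paper answers the question for weakly compact $K$ and continuous $B$ and $v$. Measure the length of a path of distributions by twice the Hellinger distance, weighted by $v^{1/2}$. Theorem 1 shows that (1) and (2) can be met if and only if, along every path in the model,

$$\text{change in }\theta\ \le\ \text{length of the path}+\text{the bias bounds at its two ends}.$$

No convexity, smoothness or identifiability is assumed. Whatever is attainable is attained, up to any given tolerance, by a functional with a bounded continuous influence function.

There are three applications.

- For normal errors with known scale and contamination $\varepsilon\le1/4$, the symmetry assumption can be removed from Huber's minimax theorem without changing its value. Huber's own estimator does not achieve this (Theorem 2).
- On suitably compact classes where the odd part of the root density carries at most a fraction $a<1/2$ of the Fisher information, the best guaranteed efficiency is $(1-2a)^2$. This is the efficiency of Beran's functional (Theorem 3).
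- In a regular parametric family of shapes, full efficiency is possible exactly when a certain differential form is exact (Theorem 4).

Several of the ideas have precedents. The necessity half of Theorem 1 is an integrated information inequality of the kind used by Derumigny and Schmidt-Hieber (2023). Low (1995) found exact bias–variance tradeoffs for linear functionals on convex classes in Gaussian noise, and Donoho and Liu (1991) bounded risks by Hellinger distances between pairs of distributions. Jaffe, Yang, García Trillos and Sen (2026) treat a different tradeoff, between variance and sensitivity, by geometric methods. Our converse starts from the extension formula of McShane (1934). The duality between paths and functions with bounded gradient parallels the theory of Mañé's critical value (Contreras, Iturriaga, Paternain and Paternain (1998)). The closed paths of Section 4 resemble the swimming strokes of Shapere and Wilczek (1989).

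The results have three limitations. The construction proves existence and is not offered as an algorithm. Bias is controlled to order $o(1)$, not $o(n^{-1/2})$, except at symmetric distributions in reflection invariant problems. Finally, the lower bounds concern uniform performance over $K$, not limits taken at one distribution at a time.

## 2. Attainable bias and variance

Let $M$ be the compact space of probability measures on $[-\infty,\infty]$ under weak convergence. It is metrized by the bounded Lipschitz metric $\beta$ associated with the distance $|\arctan x-\arctan y|$. Let $M_0$ be the open subset of measures giving mass less than $1/2$ to each of $\pm\infty$. Infinite observations serve only to make gross-error classes compact.

Write $\tau_tP$ for the translate of $P$ by $t$. Put $P\chi=\int\chi\,dP$ and $\|\chi\|_P=(P\chi^2)^{1/2}$, and let $\|Q-P\|$ be the Kolmogorov distance. Let $\psi_a(x)=\max(-a,\min(x,a))$. Define

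$$d(P,Q)=2\Big[\int\big((dP)^{1/2}-(dQ)^{1/2}\big)^2\Big]^{1/2}.$$

We use the standard facts that $d$ is weakly lower semicontinuous, that it dominates a multiple of $\beta$, and that $d(P^n,Q^n)\le n^{1/2}d(P,Q)$. By Cauchy–Schwarz,

$$|(Q-P)\chi|\le\tfrac12 d(P,Q)\,(\|\chi\|_P+\|\chi\|_Q).\tag{2.1}$$

A *path* is a $d$-Lipschitz map $\gamma$ from a compact interval, normally $[0,1]$, into $M$. Its metric speed $|\dot\gamma|$ exists almost everywhere. For a regular one-parameter family, $|\dot\gamma|^2$ is the Fisher information.

Suppose that $F$ is defined on a set containing $\gamma$, that $\omega$ is bounded and continuous, and that

$$\limsup_{d(P,Q)\to0}|F(Q)-F(P)|/d(P,Q)\le\omega(P)$$

at each $P$. We then say that $F$ has *slope* at most $\omega$. In that case $F\circ\gamma$ has bounded Dini derivatives, so it is Lipschitz, and

$$|F(\gamma_1)-F(\gamma_0)|\le\int\omega(\gamma)\,|\dot\gamma|.\tag{2.2}$$

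The following assumptions are made.

A1. $K$ is a compact subset of $M_0$. The model is $\mathscr P=\{\tau_\theta G:\theta\in R,\ G\in K\}$.

A2. $B:K\to[0,\infty)$ is continuous, and $v:\mathscr P\to(0,\infty)$ is continuous and translation invariant.

Put $\ell_v(\gamma)=\int v^{1/2}(\gamma)|\dot\gamma|$. Call $(B,v)$ *attainable* if there are estimators $\hat\theta_n$, possibly taking infinite values, and real constants $m_n(P)$ such that

$$\limsup_n\ \sup_{\theta,\,G\in K}\ \{|m_n(\tau_\theta G)-\theta|-B(G)\}\le0\tag{2.3}$$

and, for every $a>0$,

$$\limsup_n\ \sup_{P\in\mathscr P}\ \big\{E_P\min[\,n(\hat\theta_n-m_n(P))^2,\ a^2]-v(P)\big\}\le0.\tag{2.4}$$

The truncation avoids moment assumptions. Say that $v$ is *reached* if (2.4) holds for estimators which either are translation equivariant or satisfy (2.3) for some $B$.

Call a translation equivariant functional $T:M_0\to R$ *smooth* if there is a function $\chi_P(x)$, jointly continuous on $M_0\times[-\infty,\infty]$, such that

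$$T(Q)-T(P)=(Q-P)\chi_P+O(\|Q-P\|^2)\tag{2.5}$$

as $\|Q-P\|\to0$, uniformly for $P$ in compact subsets of $M_0$. Put $\sigma_T^2(P)=\operatorname{Var}_P\chi_P$.

The empirical distribution $\hat P_n$ lies within Kolmogorov distance $O_p(n^{-1/2})$ of the sampled distribution, uniformly. Hence, whenever the sampled distributions $P_n$ converge weakly to $P\in M_0$,

$$n^{1/2}\big(T(\hat P_n)-T(P_n)\big)\Rightarrow N(0,\sigma_T^2(P)).$$

This is the robustness property of Beran (1978, Section 4), without any requirement of contiguity or of convergent Fisher information.

**THEOREM 1.** *Under* A1 *and* A2, *the following are equivalent.*

(a) *$(B,v)$ is attainable.*

(b) *For all $G,G'\in K$, all real $\theta,\theta'$, and every path $\gamma$ in $\mathscr P$ from $\tau_{\theta'}G'$ to $\tau_\theta G$,*

$$|\theta-\theta'|\le B(G)+B(G')+\ell_v(\gamma).\tag{2.6}$$

(c) *For every $\delta>0$ there is a smooth functional $T$ such that $|T(G)|\le B(G)+\delta$ and $\sigma_T(G)\le v^{1/2}(G)+\delta$ for all $G\in K$.*

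*When these hold, the estimators can be taken translation equivariant. If $K$, $B$ and $v$ are reflection invariant, they can also be taken reflection equivariant, with $m_n(P)$ equal to the center of every symmetric $P$.*

**COROLLARY 1.** *Under* A1 *and* A2, *if $v$ is reached, then every path in $\mathscr P$ from a distribution $P$ to its translate $\tau_hP$ satisfies*

$$|h|\le\ell_v(\gamma).\tag{2.7}$$

Constant paths in (2.6) give the bias bound forced by nonidentifiability. Pure translations in (2.7) give the Cramér–Rao bound $v\ge1/I$. The remaining constraints come from paths that advance by changing shape, and the theorem says that there are no others.

The proof uses three lemmas. The first holds for each fixed $n$.

**LEMMA 1.** *Let $u$ be continuous on $\mathscr P$ with $0<u\le V$, and let $a\ge8V^{1/2}$. Suppose that $E_P\min[n(\hat\theta_n-m(P))^2,a^2]\le u(P)$ on $\mathscr P$. Then the equation $E_P\psi_a(n^{1/2}(\hat\theta_n-t))=0$ has a unique root $t=\tilde m(P)$. Moreover $|\tilde m-m|\le2(V/n)^{1/2}$, and $\tilde m$ has slope at most*

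$$(u^{1/2}+4V/a)\,/\,(1-4V/a^2).$$

**PROOF.** Put $Z=n^{1/2}(\hat\theta_n-m(P))$ and $\kappa=4V/a^2\le1/16$. Then $\Pr(|Z|\ge a/2)\le\kappa$. The nonincreasing function $\lambda(y)=E\psi_a(Z-y)$ therefore decreases at rate at least $1-\kappa$ on $[-a/2,a/2]$. Since $|\lambda(0)|\le V^{1/2}$, it has a unique root $\Delta$, and $|\Delta|\le2V^{1/2}\le a/4$.

The variable $Y=\psi_a(Z-\Delta)$ has mean zero. It differs from $\psi_a(Z)-\Delta$ by at most $|\Delta|$, and only on the event $|Z|\ge a/2$. Comparing standard deviations,

$$(E_PY^2)^{1/2}\le u^{1/2}(P)+|\Delta|\kappa^{1/2}\le u^{1/2}(P)+4V/a.$$

Now let $d(P,Q)\to0$ with $Q\in\mathscr P$. Since $Y$ is bounded, $E_QY^2\to E_PY^2$. Applying (2.1) to the product measures gives

$$|E_QY|\le n^{1/2}d(P,Q)\,\big(u^{1/2}(P)+4V/a+o(1)\big).$$

The function $\lambda$ belonging to $Q$ decreases at rate at least $1-\kappa$ within distance $a/4$ of its root. Thus, once $d(P,Q)$ is small,

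$$(1-\kappa)\,n^{1/2}|\tilde m(Q)-\tilde m(P)|\le|E_QY|.\qquad\square$$

For the next two lemmas, assume (b) and fix $\delta>0$ and $W>0$. Let

$$L=\{\tau_uG:\ G\in K,\ |u|\le W\}.$$

This set is compact. Extend $v^{1/2}$ from $L$ to a continuous positive function $\omega$ on $M$, and write $\ell(\gamma)=\int\omega(\gamma)|\dot\gamma|$.

**LEMMA 2.** *For all small $\eta>0$ there is a function $F$ on $U=\{Q:\beta(Q,L)<\eta\}$ with these properties:*

(i) *$|F(\gamma_1)-F(\gamma_0)|\le\ell(\gamma)$ for every path in $U$;*

(ii) *$|F(Q)-u|\le B(G)+\delta$ whenever $G\in K$, $|u|\le W$ and $\beta(Q,\tau_uG)<\eta$.*

**PROOF.** Let $F(Q)$ be the infimum of $u'+B(G')+\ell(\gamma)$ over all $G'\in K$, all $|u'|\le W$, and all paths $\gamma$ in $U$ that end at $Q$ and start within $\beta$-distance less than $\eta$ of $\tau_{u'}G'$. Concatenating paths gives (i). Constant paths give $F(Q)\le u+B(G)$ in (ii).

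Suppose that the lower bound in (ii) fails along a sequence $\eta_j\to0$. Then there are $u_j,u_j',G_j,G_j'$ and paths $\gamma^j$ with

$$u_j'+B(G_j')+\ell(\gamma^j)<u_j-B(G_j)-\delta.\tag{2.8}$$

The path $\gamma^j$ stays within $\eta_j$ of $L$, and its ends are within $\eta_j$ of $\tau_{u_j'}G_j'$ and $\tau_{u_j}G_j$. In particular $\ell(\gamma^j)\le2W$.

Parametrize each path proportionally to $\ell$. Then, for $s<t$,

$$d(\gamma^j_s,\gamma^j_t)\le\ell(\gamma^j)\,(t-s)\Big/\min_{[s,t]}\omega(\gamma^j).$$

Since $\omega$ is bounded away from zero, the paths are equicontinuous for $\beta$. Pass to a subsequence along which they converge uniformly to a map $\gamma$ into $L$, and along which $u_j,u_j',G_j,G_j',\ell(\gamma^j)$ converge to $u,u',G,G',\ell^*$.

By lower semicontinuity of $d$, the last display holds for $\gamma$ with $\ell^*$ in place of $\ell(\gamma^j)$. Thus $\gamma$ is a path from $\tau_{u'}G'$ to $\tau_uG$ with $\ell_v(\gamma)\le\ell^*$. The limit of (2.8) now contradicts (2.6). $\square$

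**LEMMA 3.** *There is a functional $H(P)=f(Pp_1,\dots,Pp_m)$ on $M$, where $f$ and the $p_j$ are infinitely differentiable and each $p_j$ is constant near $\pm\infty$, with the following property. Let $\xi_P=\sum_j(\partial_jf)\,p_j$, the derivatives being evaluated at $(Pp_1,\dots,Pp_m)$. Then for $P=\tau_uG$ with $G\in K$ and $|u|\le W$,*

$$|H(P)-u|\le B(G)+\delta,\qquad\|\xi_P\|_P\le v^{1/2}(G)+\delta.\tag{2.9}$$

**PROOF.** Take $\eta$ in Lemma 2 so small that $\omega$ varies by at most $\delta/2$ over $\beta$-distances less than $\eta$.

Choose a smooth partition of unity $p_1,\dots,p_m$, with each $p_j$ constant near $\pm\infty$ and bounded away from zero, and choose points $z_j$, so that

$$\beta\Big(\sum_j(Pp_j)\,\delta_{z_j},\ P\Big)<\eta/2\quad\text{for all }P\in M.$$

Here $\delta_z$ is the point mass at $z$. To obtain such functions, take a partition subordinate to short intervals of $[-\infty,\infty]$ and mix in a small multiple of the constant $1/m$.

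For nonzero $y\in R^m$ put $Q_y=|y|^{-2}\sum_j y_j^2\delta_{z_j}$. Then $d(Q_y,Q_{y'})\le2\big|y/|y|-y'/|y'|\big|$. On the open set where $Q_y\in U$, the function $f_0(y)=F(Q_y)$ is therefore locally Lipschitz, and

$$|\nabla f_0(y)|\le2\omega(Q_y)/|y|\quad\text{a.e.}$$

Let $y(P)$ be the unit vector with coordinates $(Pp_j)^{1/2}$. There is a radius $\varrho>0$ such that, for all $P\in L$ and $|y-y(P)|\le\varrho$,

$$\beta(Q_y,P)<\eta,\qquad \omega(Q_y)/|y|\le\omega(P)+\delta.$$

Set $f_0$ equal to zero outside the $\varrho$-neighborhood of $y(L)$. Convolve it with a smooth probability density supported in the ball of radius $\varrho/2$, and call the result $f_1$.

Define $H(P)=f_1(y(P))$. This is a smooth function of the $Pp_j$, because these are bounded away from zero. The first part of (2.9) follows from Lemma 2(ii).

For the second part, $\xi_P=\sum_j c_jp_j$ with $c_j=\partial_jf_1/(2y_j)$. Jensen's inequality gives

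$$P\xi_P^2\le\sum_jc_j^2\,Pp_j=\tfrac14|\nabla f_1(y(P))|^2\le(\omega(P)+\delta)^2.\qquad\square$$

**PROOF OF THEOREM 1.** *(a) implies (b).* Fix $0<\delta<1$, put $V=\max v+1$, and take $a\ge 8V^{1/2}$. For large $n$, Lemma 1 applies with $u=v+\delta$. Apply (2.2) to $\tilde m$ and use (2.3). Letting $n\to\infty$ gives

$$|\theta-\theta'|\le B(G)+B(G')+\int\frac{(v(\gamma)+\delta)^{1/2}+4V/a}{1-4V/a^2}\,|\dot\gamma|.$$

Now let $a\to\infty$ and $\delta\to0$.

*(b) implies (c).* Let $\mu(P)$ be the root $t$ of $\int\arctan(x-t)\,dP(x)=0$. It exists uniquely on $M_0$ and is continuous there.

If $\phi$ is absolutely continuous with integrable derivative, then

$$|(Q-P)\phi|\le\|Q-P\|\int|\phi'|.\tag{2.10}$$

Apply (2.10) to the arctangent and to its derivative. Taylor's formula then shows that $\mu$ is smooth. Denote its influence function by $\chi^\mu_P$.

Take $0<\delta<1$, and choose $w$ so large that

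$$(\max_K B+1)\max_K\sigma_\mu\le\delta w.$$

Apply Lemma 3 with $W=w+\max_K|\mu|$, and define

$$T(P)=\mu(P)+\frac1{2w}\int_{-w}^{w}H\big(\tau_{u-\mu(P)}P\big)\,du.\tag{2.11}$$

This functional is translation equivariant. By (2.10), the quantities $(\tau_tP)p_j$ and their $t$-derivatives are Lipschitz in $P$ for the Kolmogorov distance, uniformly in $t$. They also have bounded second derivatives in $t$. Taylor's formula gives (2.5) with

$$\chi_P(x)=\frac1{2w}\int_{-w}^{w}\xi_{\tau_{u-\mu}P}(x+u-\mu)\,du+c(P)\,\chi^\mu_P(x),$$

$$c(P)=1-\frac{H(\tau_{w-\mu}P)-H(\tau_{-w-\mu}P)}{2w},$$

where $\mu=\mu(P)$. So $T$ is smooth.

Let $G\in K$. By the first part of (2.9), the integrand in (2.11) is within $B(G)+\delta$ of $u-\mu(G)$. Hence

$$|T(G)|\le B(G)+\delta,\qquad |c(G)|\le(B(G)+\delta)/w.$$

The second part of (2.9) and Minkowski's inequality give $\sigma_T(G)\le v^{1/2}(G)+2\delta$. Since $\delta$ is arbitrary, (c) follows.

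In the reflection invariant case, replace $T(P)$ by $\frac12(T(P)-T(\check P))$, where $\check P$ is the reflection of $P$ about zero. Both bounds are preserved, and the new functional equals the center of every symmetric distribution.

*(c) implies (a).* Let $T_j$ correspond to $\delta=1/j$. Use the estimator $T_j(\hat P_n)$ and the centering $T_j(P)$. The estimator is set to $\infty$ if $\hat P_n\notin M_0$, an event whose probability tends to zero uniformly.

By (2.5) and equivariance, for all large $n$ and all $P\in\mathscr P$,

$$\Big(E_P\min\big[n(T_j(\hat P_n)-T_j(P))^2,\ j^2\big]\Big)^{1/2}\le v^{1/2}(P)+2/j.$$

Letting $j=j_n\to\infty$ slowly enough gives (2.3) and (2.4). $\square$

**PROOF OF COROLLARY 1.** If (2.3) holds, apply (2.6) to the concatenation of $N$ successive translates of $\gamma$, divide by $N$, and let $N\to\infty$.

If instead $\hat\theta_n$ is equivariant, then so is the unique root $\tilde m$ of Lemma 1. Thus $\tilde m(\tau_hP)-\tilde m(P)=h$. Apply (2.2) and pass to the limit as in the proof that (a) implies (b). $\square$

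## 3. Asymmetric gross errors

Let $\Phi$ and $\varphi$ be the standard normal distribution and density. For $0<\varepsilon<1/2$, put

$$K_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon Q:\ Q\in M\}.$$

This class satisfies A1. Define $k$, $I_\varepsilon$ and $h_\varepsilon$ by

$$\frac{2\varphi(k)}k-2\Phi(-k)=\frac\varepsilon{1-\varepsilon},\qquad I_\varepsilon=(1-\varepsilon)(2\Phi(k)-1),\qquad 2(1-\varepsilon)\Phi(h_\varepsilon)=1.\tag{3.1}$$

Write $\psi=\psi_k$. A direct integration using (3.1) gives

$$(1-\varepsilon)\int\psi^2\varphi+\varepsilon k^2=I_\varepsilon.\tag{3.2}$$

Huber (1964) showed that the density $g_0(x)=(1-\varepsilon)\varphi(0)\exp(-\int_0^x\psi)$ belongs to $K_\varepsilon$ and has Fisher information $I_\varepsilon$. He also showed that the M-estimator with score $\psi$ has asymptotic variance at most $1/I_\varepsilon$ when $Q$ is symmetric.

**THEOREM 2.**

(i) *If $0<\varepsilon\le1/4$, then the constant bounds*

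$$B=\varepsilon k/I_\varepsilon,\qquad v=1/I_\varepsilon$$

*are attainable over all of $K_\varepsilon$, by translation and reflection equivariant estimators.*

(ii) *For $0<\varepsilon<1/2$, every constant $v$ that is reached satisfies*

$$v\ge\max\{1/I_\varepsilon,\ (3h_\varepsilon/\pi)^2\}.$$

*This holds even if the contamination is required to have a density on the real line.*

Thus the minimax variance is exactly $1/I_\varepsilon$ for $\varepsilon\le1/4$, whether or not symmetry is imposed. As $\varepsilon\uparrow1/2$, however, $h_\varepsilon\to\infty$ while $1/I_\varepsilon$ stays bounded. The two problems therefore separate somewhere between $1/4$ and $1/2$. We have not determined where.

Huber's estimator does not have the property in (i). Place the contamination at $+\infty$. The bias $b$ of the estimator then solves

$$(1-\varepsilon)\int_0^b[\Phi(t+k)-\Phi(t-k)]\,dt=\varepsilon k,\tag{3.3}$$

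so that $b>\varepsilon k/I_\varepsilon$. Its asymptotic variance is

$$\frac{(1-\varepsilon)\int\psi^2(x-b)\varphi(x)\,dx+\varepsilon k^2}{(1-\varepsilon)^2[\Phi(b+k)-\Phi(b-k)]^2}\ >\ \frac1{I_\varepsilon},\tag{3.4}$$

because the shift by $b$ raises the numerator and lowers the denominator. Hence (i) improves on Huber's estimator in maximum bias and maximum variance at once. No other M-estimator with the usual variance formula can serve, since efficiency at $g_0$ determines its score.

Two lemmas prepare for the verification of (2.6).

**LEMMA 4.** *Let $k\ge3/4$ and $|t|\le h\le1/2$. Let $a(z)$ be either $(k^2-z^2)_+$ or the indicator of $[-k,k]$. Then*

$$\int a(x-t)\,\varphi(|x|-h)\,dx\ \ge\ \int a(x)\varphi(x)\,dx.$$

**PROOF.** Assume $h>0$, and let $Z$ have density proportional to $a\varphi$. By Jensen's inequality, the ratio of the left side to the right side is

$$E\exp\tfrac12\{Z^2-(|t+Z|-h)^2\}\ \ge\ \exp\tfrac12\{2hE|t+Z|-t^2-h^2\}.\tag{3.5}$$

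Put $c=3/4$. Either weight $a$ has nondecreasing ratio in $|z|$ to $(c^2-z^2)_+$, so $E|Z|$ is at least its value for the latter weight. Using $1-z^2/2\le e^{-z^2/2}\le1$,

$$2E|Z|\ge\frac{2\int_0^cz(c^2-z^2)(1-z^2/2)\,dz}{\int_0^c(c^2-z^2)\,dz}=\tfrac34c\,(1-c^2/6)>\tfrac12\ge h.$$

Since $Z$ is symmetric and unimodal, it is distributed as $SU$, where $U$ is uniform on $[-1,1]$ and $S\ge0$ is independent of $U$. Here $ES=2E|Z|\ge h$. The function $\Lambda(s)=E|t+sU|$ is convex and even, hence nondecreasing for $s\ge0$. Therefore

$$E|t+Z|=E\Lambda(S)\ge\Lambda(ES)\ge\Lambda(h)=(t^2+h^2)/(2h).$$

The exponent on the right of (3.5) is thus nonnegative. $\square$

For $P\in\mathscr P$, call $\theta$ *feasible* if $P\ge(1-\varepsilon)\tau_\theta\Phi$. The feasible values form a nonempty compact set, which need not be an interval. Let $J(P)$ be its convex hull. The next lemma shows that Huber's inequalities hold throughout this hull.

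**LEMMA 5.** *If $\varepsilon\le1/4$, $P\in\mathscr P$ and $t\in J(P)$, then for every real $y$,*

$$|P\psi(\cdot-t)|\le\varepsilon k,\qquad P\psi^2(\cdot-t)\le I_\varepsilon,\qquad P[t-y-k,\ t-y+k]\ge I_\varepsilon-|y|.$$

**PROOF.** Translate so that $J(P)=[-h,h]$. The first inequality is clear at the feasible points $\pm h$, and it holds between them by monotonicity.

The measure $P$ dominates the measure with density

$$(1-\varepsilon)\max\{\varphi(x-h),\varphi(x+h)\}=(1-\varepsilon)\varphi(|x|-h).$$

The latter has mass $2(1-\varepsilon)\Phi(h)$. Hence $h\le h_\varepsilon\le\Phi^{-1}(2/3)<1/2$.

Also $k>3/4$. Indeed, the left side of the first equation in (3.1) is decreasing in $k$, and at $k=3/4$ it exceeds $0.34>1/3$. So Lemma 4 applies.

Taking $a=k^2-\psi^2$ and using (3.2),

$$P\psi^2(\cdot-t)\le k^2-(1-\varepsilon)\int(k^2-\psi^2)\varphi=I_\varepsilon.$$

Taking $a$ to be the indicator shows that the dominated density gives mass at least $I_\varepsilon$ to $[t-k,t+k]$. That density is bounded by one, so moving the interval by $y$ loses at most $|y|$. $\square$

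**PROOF OF THEOREM 2.** (i) Let $\gamma$ be a path in $\mathscr P$, with $\theta'$ feasible for $\gamma_0$ and $\theta$ feasible for $\gamma_1$. We may assume $\theta>\theta'$. Put $\ell=\int|\dot\gamma|$.

Feasible values can jump and move backward along the path, so we look only at times of first passage. For $\theta'\le t\le\theta$, let

$$u(t)=\inf\{u:\ \max J(\gamma_u)\ge t\}.$$

This function is nondecreasing. We claim that $t\in J(\gamma_{u(t)})$.

The set of pairs $(u,\vartheta)$ with $\vartheta$ feasible for $\gamma_u$ is compact. Hence $\gamma_{u(t)}$ has a feasible value at least $t$. If $u(t)>0$, all feasible values at earlier times are below $t$, and a limit point of these is a feasible value at most $t$. If $u(t)=0$, then $\theta'$ is such a value. This proves the claim.

Divide $[\theta',\theta]$ by points $t_0<\dots<t_N$ with spacing $\Delta$. Put $Q_i=\gamma_{u(t_i)}$ and $\chi_i=\psi(\cdot-t_i)$. Since $u$ is nondecreasing, $\sum_i d(Q_i,Q_{i+1})\le\ell$.

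By (2.1), Lemma 5 and the bound $|\chi_i-\chi_{i+1}|\le\Delta$,

$$(Q_{i+1}-Q_i)\chi_i\le(I_\varepsilon^{1/2}+\Delta)\,d(Q_i,Q_{i+1}).$$

The last inequality of Lemma 5 gives

$$Q_{i+1}(\chi_i-\chi_{i+1})=\int_0^\Delta Q_{i+1}[t_{i+1}-y-k,\ t_{i+1}-y+k]\,dy\ge\Delta(I_\varepsilon-\Delta).$$

Subtract the second display from the first and sum over $i$. The sum telescopes, and the first inequality of Lemma 5 yields

$$-2\varepsilon k\le Q_N\chi_N-Q_0\chi_0\le(I_\varepsilon^{1/2}+\Delta)\,\ell-(\theta-\theta')(I_\varepsilon-\Delta).$$

Letting $\Delta\to0$,

$$\theta-\theta'\le2\varepsilon k/I_\varepsilon+I_\varepsilon^{-1/2}\ell.$$

This is (2.6), and Theorem 1 completes the proof of (i).

(ii) Apply (2.7) to the translates of $g_0$ to obtain $v\ge1/I_\varepsilon$.

For the other bound let $h=h_\varepsilon$, so that $g(x)=(1-\varepsilon)\varphi(|x|-h)$ is a probability density. Both $g$ and $g(\cdot-2h)$ dominate $(1-\varepsilon)\varphi(\cdot-h)$. Their square roots therefore have inner product at least $1-\varepsilon>1/2$.

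Join these square roots by the shorter great circle arc in $L_2$. Each point of the arc is a nonnegative combination of its ends, with coefficients summing to at least one. Its square thus still dominates $(1-\varepsilon)\varphi(\cdot-h)$, so the arc is a path in $\mathscr P$. Its $d$-length is at most $2\pi/3$, and (2.7) gives $2h\le v^{1/2}\,2\pi/3$.

Both arguments use only compact subclasses consisting of densities on the real line. $\square$

## 4. Adaptation under asymmetry

Let $g$ be a density whose square root $s$ belongs to the Sobolev space $H^1$. Its Fisher information is $I(g)=4\int s'^2$. Beran's functional is the maximizer of

$$A_g(t)=\int s(x)s(2t-x)\,dx.$$

This function is twice continuously differentiable, with

$$A_g'(t)=2\int s'(x)s(2t-x)\,dx,\qquad A_g''(t)=4\int s'(x)s'(2t-x)\,dx.$$

Suppose that the maximizer is unique and equals zero, and put $\rho(g)=-A_g''(0)/I(g)$. Then $\rho=1-2a$, where $a$ is the fraction of $\int s'^2$ contributed by the odd part of $s$. In particular, $\rho=1$ exactly when $g$ is symmetric. In this notation, the variance in formula (3.4) of Beran (1978) is $1/(\rho^2I)$.

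Let $\mathscr G_r$ be the set of such densities with $\rho\ge r$. Call $K\subset\mathscr G_r$ *regular* if its root densities form a compact subset of $H^1$. Extend $\rho$ and $I$ to $\mathscr P$ by translation invariance.

**THEOREM 3.** *Let $0<r\le1$.*

(i) *On every regular $K\subset\mathscr G_r$, the pair $B=0$, $v=1/(\rho^2I)$ is attainable.*

(ii) *For every $e>r^2$, there is a regular $K\subset\mathscr G_r$ on which $v=1/(eI)$ is not reached.*

The best efficiency that can be guaranteed on all such classes is therefore exactly $r^2$. Part (ii) allows an equivariant estimator to aim at any functional whatever, so the loss cannot be avoided by redefining the location. Part (i) is an existence statement. It does not assert uniform convergence of Beran's particular kernel estimator.

The next theorem identifies the parametric families in which nothing is lost.

A3. $K=\{g_\eta:\eta\in E\}$, where $E\subset R^m$ is compact and convex with nonempty interior. The map $\eta\mapsto g_\eta^{1/2}$ is continuous into $H^1$ and continuously differentiable into $L_2$. The family $g_\eta(\cdot-\theta)$ is identifiable and has nonsingular information matrix.

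**THEOREM 4.** *Under* A3, *the variance $v=1/I$ is reached if and only if the form*

$$\alpha=\sum_{j=1}^m\frac{I_{\theta\eta_j}}{I_{\theta\theta}}\,d\eta_j$$

*is the differential of a function on $E$.*

Stein's orthogonality condition is $\alpha=0$. Theorem 4 says that full efficiency is possible exactly when some change of origin, depending on the shape, produces that condition. This is always so when $m=1$. It fails for the two-parameter family used below to prove Theorem 3(ii), where $\alpha=\cos2\zeta\,dD$.

**PROOF OF THEOREM 3.** (i) By compactness and uniqueness of the maximizer, weak convergence in $\mathscr P$ implies convergence of the centers and $H^1$ convergence of the root densities. Thus A2 holds.

Let $g,\tilde g\in\mathscr P$ have centers $\theta,\tilde\theta$ and square roots $s,\tilde s$, and let $\tilde g\to g$. The bilinear form $\int f_1'(x)f_2(2\theta-x)\,dx$ is symmetric, and $A_g'(\theta)=0$. Hence

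$$|A_{\tilde g}'(\theta)|=2\Big|\int(\tilde s+s)'(x)\,(\tilde s-s)(2\theta-x)\,dx\Big|\le\big(I^{1/2}(g)+o(1)\big)\,d(g,\tilde g).$$

On the other hand, $A_{\tilde g}'(\tilde\theta)=0$ and $A_{\tilde g}''\to A_g''$ uniformly. So the left side equals $|\tilde\theta-\theta|\,(\rho(g)I(g)+o(1))$.

The center therefore has slope at most $1/(\rho I^{1/2})$. By (2.2), inequality (2.6) holds with $B=0$.

(ii) Let $b\ge0$ be smooth and supported in $[-1/8,1/8]$, with $\int b^2=1$. Take $N>2/r$ and put

$$u(x)=N^{-1/2}\sum_{j=1}^Nb(x-2^j).$$

Then $\int u^2=1$, and $u$ is supported in $[0,S]$ with $S=2^N+1$. An integer has at most two ordered representations as $2^i+2^j$, so $u*u\le2/N<r$.

Choose $\zeta_0\in(0,\pi/4]$ with $\sin2\zeta_0=r$. For $\Lambda>0$, let $K$ consist of the squares of the functions

$$s(x)=\cos\zeta\ u(x-D)+\sin\zeta\ u(-x-D),$$

where $S\le D\le S+\Lambda$ and $\zeta_0\le\zeta\le\pi/2-\zeta_0$.

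Here $A_g$ is a sum of three terms with disjoint supports. The two outer terms are less than $r$. The central term is $\sin2\zeta\int u(x)u(x-2t)\,dx$. Hence $A_g$ has its unique maximum at zero, and $\rho=\sin2\zeta\ge r$. Every member of $K$ has the same information $I=4\int u'^2$, and $K$ is regular.

Put $p=\cos^2\zeta_0$ and $q=\sin^2\zeta_0$. Start from $D=S+\Lambda$ and $\zeta=\zeta_0$, and make four moves.

1. For a time $\Lambda$, translate the right piece, which has mass $p$, at velocity $2q$, and the left piece at velocity $2p$. The center advances at unit velocity, and $D$ decreases by $(p-q)\Lambda$. The squared speed of the path is $(4pq^2+4qp^2)I=r^2I$.
2. Exchange the two masses by raising $\zeta$ to $\pi/2-\zeta_0$. This move has length at most $\pi$.
3. Repeat the first move with the velocities exchanged. The center again advances by $\Lambda$, the speed is the same, and $D$ returns to its initial value.
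4. Lower $\zeta$ to $\zeta_0$. This move also has length at most $\pi$.

The path ends at the translate of its starting point by $2\Lambda$. If $1/(eI)$ were reached, (2.7) would give

$$2\Lambda\le(eI)^{-1/2}\,(2\Lambda rI^{1/2}+2\pi).$$

This is false for large $\Lambda$. $\square$

**PROOF OF THEOREM 4.** The information quadratic form can be written as

$$I_{\theta\theta}\,\big(\dot\theta+\alpha(\dot\eta)\big)^2+\Gamma(\dot\eta),$$

where $\Gamma$ is positive definite and continuous on $E$.

Suppose that $1/I$ is reached. Take a closed piecewise smooth curve $\eta(u)$, $0\le u\le1$, and set $\dot\theta=c-\alpha(\dot\eta)$ with $c>0$. Inequality (2.7) gives

$$c-\oint\alpha\le\int_0^1\big(c^2+\Gamma(\dot\eta)/I_{\theta\theta}\big)^{1/2}du=c+O(1/c).$$

Letting $c\to\infty$ yields $\oint\alpha\ge0$. Reversing the curve gives $\oint\alpha=0$. Hence $\alpha$ is exact.

Conversely, let $\alpha=df$. By identifiability and compactness, convergence in $\mathscr P$ implies convergence of $(\theta,\eta)$. The quadratic form above then shows that $\theta+f(\eta)$ has slope at most $I^{-1/2}$. By (2.2), inequality (2.6) holds with $B=|f|$ and $v=1/I$, and Theorem 1 applies. $\square$

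## 5. Numerical example

Table 1 compares the guarantees of Theorem 2, which hold over all of $K_\varepsilon$, with the behavior of two classical estimators when the contamination is placed at $+\infty$. The entries for Huber's estimator come from (3.3) and (3.4). The median has bias $h_\varepsilon$ and variance $[2(1-\varepsilon)\varphi(h_\varepsilon)]^{-2}$. All entries are rounded evaluations of these formulas; no simulation is involved.

**TABLE 1.** *Asymptotic variance and bias under asymmetric contamination*

| $\varepsilon$ | .05 | .10 | .20 | .25 |
|---|---|---|---|---|
| $k$ | 1.398 | 1.140 | .862 | .766 |
| Variance: Theorem 2 | 1.26 | 1.49 | 2.05 | 2.40 |
| Variance: Huber's estimator | 1.27 | 1.53 | 2.32 | 2.99 |
| Variance: median | 1.75 | 1.98 | 2.72 | 3.36 |
| Bias: Theorem 2 | .088 | .170 | .352 | .459 |
| Bias: Huber's estimator | .088 | .170 | .358 | .473 |
| Bias: median | .066 | .140 | .319 | .431 |

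For small $\varepsilon$, Huber's estimator is close to the minimax variance. At $\varepsilon=1/4$, asymmetry raises its variance by about a quarter. Theorem 2 shows that the whole of this increase can be removed while the maximum bias is also lowered.
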